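\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\cG}{\mathcal G}
\newcommand{\cV}{\mathcal V}
\newcommand{\cE}{\mathcal E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cS}{\mathcal S}
\newcommand{\cD}{\mathcal D}
\newcommand{\gR}{\gamma_{\mathbf R}}
\newcommand{\be}{\mathbf e}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\bz}{\mathbf z}
\newcommand{\bd}{\boldsymbol\delta}
\newcommand{\Ex}{\mathbb E}

\title{The Cost of Local Recertification in Plug-and-Play Networks\\ of Strictly Causal, Incrementally Bounded Controllers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

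\begin{abstract}
Distributed performance-boosting controllers interconnect local neural operators under a certificate for a prescribed network gain $\gR$. Saccani, Massai and Ferrari-Trecate showed that, after a plug-and-play event, this certificate can be restored by updating only nearby subsystems. We determine how much response speed such locality costs when one new subsystem must react to a disturbance measured at another. The answer is given by a graph parameter $\Lambda$, defined through optimized effective resistances.

Suppose that the local operators are strictly causal, incrementally gain-bounded and initially at rest, and that each residual enters its own local operator. Under the neighbor-based parametrization there is then a plug-in location at which the disturbance reaches the new actuator with amplification at most $4\gR T/\Lambda$ over $T$ steps. This holds for all state and message dimensions and for any retraining inside the updated region. For general certificates it holds with an extra factor equal to the maximum degree.

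A linear design matches the bound on every graph. If $\gR\ge4$, the horizon is long, and a plug-in can occur at the largest distance $D$ from the disturbance, the best worst-case step-tracking error of such neighbor-based designs has order $D+\Lambda/\gR$. On a complete binary tree with $N$ subsystems this is $\log N+\sqrt N/\gR$. Order $\log N$ becomes attainable if the multipliers may change along one path, or if the incremental bound is dropped.
\end{abstract}

\section{Introduction}
Microgrids, vehicle fleets and sensor networks are seldom rebuilt when a unit joins them. Their controllers must accept new subsystems while most of the installed software stays as it is. Plug-and-play (PnP) control makes this requirement precise: after a change of topology, the closed-loop guarantees must be recovered by redesigning only the controllers near the change~\cite{riverso}.

Performance boosting adds a learned layer to a plant that is already stable. In the Internal Model Control (IMC) architecture of~\cite{furieri}, this layer is an operator $\mathbf R$ from reconstructed disturbances to inputs. A bound $\gR$ on its $\ell_2$ gain determines how much model mismatch is provably tolerated. In~\cite{massai,saccani24}, $\mathbf R$ is an interconnection of local operators, such as Recurrent Equilibrium Networks (RENs)~\cite{revay}, and its gain is certified by a weighted sum of local dissipation inequalities~\cite{arcak}. Saccani, Massai and Ferrari-Trecate~\cite{source} extended this construction to PnP networks. Under their neighbor-based parametrization, each subsystem away from an event keeps its operator, gain and multiplier, and the certificate remains valid. The affected subsystems may then be retrained.

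This settles stability, but leaves open how much performance retraining can recover. Work on the conservatism of certificates addresses different questions. Joki\'c and Naki\'c~\cite{jokic} relate additive Lyapunov functions to local dissipativity on fixed acyclic networks. Peng and Liu~\cite{peng} quantify the stability margin lost when a certificate sees only compressed descriptions of a given system. Mariano and Frasca~\cite{mariano} give a sufficient procedure for repairing a quadratic certificate locally. Cao and Furieri~\cite{cao} bound from above the effect of a topology change on a graph neural policy. These results do not limit what the best controller can achieve when it is designed in anticipation of a plug-in.

The closest ideas come from quantum search, because a network that must deliver energy to an unknown location is solving a search problem. The hybrid argument of Bennett et al.~\cite{bbbv} shows that unitary dynamics need order $\sqrt m$ steps to find one of $m$ sites. Aaronson and Ambainis~\cite{aa} studied search on graphs and proved a stronger bound for stars with long legs. Szegedy~\cite{szegedy} and Belovs~\cite{belovs} gave search algorithms governed by hitting times and effective resistances, and classical wave analogues appear in~\cite{grover,hein}. We are not aware of an earlier lower bound that matches the resistance-based upper bound on every graph, or of one that covers nonlinear dissipative operators.

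Here we prove such a bound for locally recertified controllers and show that it is attained inside the parametrization of~\cite{source}.

\medskip
\noindent\emph{Contributions.}
All results concern a single plug-in, a disturbance at one subsystem, and strictly causal local operators that start at rest and receive their own residuals.
(i) For incrementally bounded operators, we bound the response of the new actuator in terms of a graph parameter $\Lambda$. The bound covers any dimensions, any training method and any prescribed update regions that exclude the disturbed subsystem.
(ii) We construct a linear neighbor-based design with at most three scalar messages per link and direction. For $\gR\ge4$, the two results determine the best worst-case step-tracking error up to constant factors and the propagation delay.
(iii) We show that the obstruction disappears if the multipliers may change along a path, or if the operators need not be incrementally bounded. In the reverse direction, from a new sensor to a fixed actuator, it persists for linear operators with local readouts and positive multipliers, but not for piecewise-linear ones.

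Section~\ref{sec:problem} describes the architecture and the tracking problem. Section~\ref{sec:main} states the two bounds, and Section~\ref{sec:escape} examines their hypotheses. Section~\ref{sec:examples} evaluates $\Lambda$ on trees and meshes, and Section~\ref{sec:concl} closes with open questions. The longer proofs are collected in the appendices.

\subsection*{Notation}
Sequences are written in bold and vanish at negative times, and $\|\mathbf a\|_T^2:=\sum_{t=0}^T\|a_t\|^2$. For $\Pi\succeq0$ we put $\|a\|_\Pi^2:=a^\top\Pi a$. Superscripts $[i]$ and $[ik]$ select subsystem blocks. Transfer functions are written in the one-step delay variable $\zeta$, so a stable rational transfer function is analytic on the closed unit disc.

\section{Locally recertified networks and problem formulation}\label{sec:problem}
Let $\cG=(\cV,\cE)$ be a connected undirected graph with $N\ge2$ subsystems and maximum degree $d_{\max}$. With an exact internal model, the IMC residual $\be$ consists of the initial condition and the disturbance, and it does not depend on the input. It therefore suffices to study the map $\bu=\mathbf R(\be)$.

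\subsection{Certified interconnections}
As in~\cite{source}, $\mathbf R$ is realized by
\begin{equation}\label{eq:net}
\bv=M_{vz}\bz+M_{ve}\be,\qquad \bu=M_{uz}\bz,\qquad \bz^{[i]}=\mathbf R^{[i]}(\bv^{[i]}).
\end{equation}
Every interconnection in this paper satisfies the following assumption.

\begin{assumption}\label{ass:local}
The off-diagonal blocks of $M_{vz}$ and $M_{uz}$ vanish between non-neighbors, and $M_{ve}$ is block diagonal. Each $\mathbf R^{[i]}$ is strictly causal and satisfies, for some $\gamma^{[i]}>0$,
\begin{equation}\label{eq:gain}
\sum_{t=0}^{n+1}\|z_t^{[i]}\|^2\le(\gamma^{[i]})^2\sum_{t=0}^{n}\|v_t^{[i]}\|^2,\qquad n\ge-1 .
\end{equation}
\end{assumption}

For a strictly causal operator starting at rest, \eqref{eq:gain} follows from the dissipation inequality in~\cite[Assumption~3]{source}. Strict causality makes one time step correspond to one round of communication, and it is the setting of~\cite[Section~4.1]{source}.

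We call $\mathbf R^{[i]}$ \emph{incrementally bounded} if \eqref{eq:gain} also holds, with the same $\gamma^{[i]}$, for the difference of any two input--output pairs. This is automatic for linear operators, and it is the property enforced by the Lipschitz-bounded RENs of~\cite{revay}.

Given multipliers $\alpha^{[i]}\ge0$, let $c^{[i]}:=\alpha^{[i]}(\gamma^{[i]})^2$. Let $\Pi_z$ and $\Pi_v$ be block diagonal with blocks $\alpha^{[i]}I$ and $c^{[i]}I$. The \emph{network gain certificate} of~\cite[Proposition~2]{source} requires, for all vectors $z$ and $e$,
\begin{equation}\label{eq:cert}
\|M_{vz}z+M_{ve}e\|_{\Pi_v}^2+\|M_{uz}z\|^2\le\|z\|_{\Pi_z}^2+\gR^2\|e\|^2 .
\end{equation}

We also recall the \emph{neighbor-based parametrization}. Suppose that $M_{ve}$ copies each residual component into a separate input channel and that $M_{uz}^\top M_{uz}$ is diagonal. For subsystem $i$, let $\bar h_i$ be the largest of its diagonal entries in $M_{uz}^\top M_{uz}$, and let $\rho_z^{[i]}$ be its largest absolute column sum in $M_{vz}$. Let $\rho_{v,1}^{[i]}$ and $\rho_{v,0}^{[i]}$ be its largest absolute row sums in $M_{vz}$, over the channels with and without a residual. By~\cite[Theorem~1]{source}, \eqref{eq:cert} holds whenever
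\begin{equation}\label{eq:nb}
\alpha^{[i]}=\bar h_i+\rho_z^{[i]}+(\eta^{[i]})^2+\varepsilon,\qquad
0<c^{[i]}<\min\Big\{\frac{\gR^2}{1+\rho_{v,1}^{[i]}\gR^2},\ \frac1{\rho_{v,0}^{[i]}}\Big\},
\end{equation}
where $\eta^{[i]}\in\mathbb R$, $\varepsilon>0$ and $1/0=\infty$. In particular, the entries $m_{ab}$ of $M_{vz}$ then satisfy
\begin{equation}\label{eq:dd}
c^{[i]}\sum_b|m_{ab}|\le1\quad\text{for each row $a$ of $i$},\qquad
\sum_a|m_{ab}|\le\alpha^{[i]}\quad\text{for each column $b$ of $i$}.
\end{equation}

\subsection{Plug-in events and the tracking problem}
Fix a \emph{source} $s\in\cV$ and a nonempty set of \emph{sockets} $\cS\subseteq\cV\setminus\{s\}$. Let $d_i$ be the distance from $s$ to $i$, and let $D:=\max_{i\in\cV}d_i$. A plug-in attaches a new subsystem $o$ to one socket $j$, which is not known in advance.

Each socket has an \emph{update region} $\cA_j$ with $j\in\cA_j\subseteq\cV\setminus\{s\}$. We require that every subsystem of $\cA_j$ can be reached from $j$ in at most $D$ hops inside $\cA_j$. The update constraint of~\cite[Definition~1]{source} corresponds to $\cA_j=\{j\}$. Balls around $j$ of radius less than $d_j$ are also allowed.

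\begin{definition}[Locally recertified design]\label{def:design}
A locally recertified design consists of a pre-change interconnection and one post-change interconnection for each $j\in\cS$, all satisfying \eqref{eq:cert} with the same $\gR$. In the interconnection for $j$, every $i\in\cV\setminus\cA_j$ keeps $\mathbf R^{[i]}$, $\gamma^{[i]}$, $\alpha^{[i]}$ and all matrix blocks with row or column index $i$. The design is \emph{neighbor-based} if all its interconnections satisfy \eqref{eq:nb}.
\end{definition}

Inside $\cA_j\cup\{o\}$, everything may be redesigned with full knowledge of the network. Channels may be added there, in which case the existing blocks and signals are padded with zeros. The definition includes the procedure of~\cite[Theorem~3]{source} followed by any retraining of the affected subsystems. It also includes the network-norm parametrization of~\cite{source} with a common bound for all configurations.

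Suppose that the new subsystem should compensate a load measured at the source. Let $e_t^{[s]}=1$ for $0\le t\le T$, with all other residuals zero. The \emph{step-tracking error} after a plug-in at $j$ is
\begin{equation}\label{eq:E}
E_j:=\sum_{t=0}^T|1-u_t^{[o]}|^2 ,
\end{equation}
and the design problem is to minimize $\max_{j\in\cS}E_j$. By \eqref{eq:gain} and induction, $z_t^{[i]}=0$ for $t\le d_i$. Hence $u_t^{[o]}=0$ for $t\le d_j$, and $E_j>d_j$ whenever $T\ge d_j$.

This is an instance of performance boosting with a separable cost. Let $\mathrm{pa}(i)$ be the parent of $i$ in a shortest-path tree rooted at $s$, and consider
\begin{equation}\label{eq:plant}
x_{t+1}^{[s]}=w_t,\qquad x_{t+1}^{[i]}=x_t^{[\mathrm{pa}(i)]},\qquad x_{t+1}^{[o]}=x_t^{[j]}-u_t^{[o]} .
\end{equation}
This plant is nilpotent, and therefore $\ell_2$-stable, in every configuration. For the residual above and $T\ge D$, the cost $\sum_{t=1}^{T+1}|x_t^{[o]}|^2$ equals $E_j-d_j$.

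\section{Limits of Local Recertification}\label{sec:main}
We first introduce the graph parameter that governs the problem, and then give the two bounds.

\subsection{The plug-in radius}
For edge conductances $g\ge0$ and a potential $\varphi\in\mathbb R^{\cV}$, define
\[
\cD_g(\varphi):=\sum_{\{i,k\}\in\cE}g_{ik}(\varphi_i-\varphi_k)^2,\qquad
C_g(\cA):=\min\{\cD_g(\varphi):\ \varphi_s=0,\ \varphi=1\text{ on }\cA\}.
\]
Thus $1/C_g(\cA)$ is the effective resistance between $s$ and $\cA$. A minimizer can always be taken with values in $[0,1]$.

\begin{definition}[Plug-in radius]
The plug-in radius $\Lambda>0$ is defined by
\begin{equation}\label{eq:Lambda}
\Lambda^{-2}:=\max\Big\{\min_{j\in\cS}C_g(\cA_j):\ g\ge0,\ \sum_{\{i,k\}\in\cE}g_{ik}=1\Big\}.
\end{equation}
\end{definition}

Since $C_g$ is concave in $g$, this is a convex resistance allocation problem of the type studied in~\cite{ghosh}. For a single socket with $\cA_j=\{j\}$ on a tree, $\Lambda$ is the distance $d_j$. It grows when the available conductance must serve many possible sockets.

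\subsection{A bound for every design}
\begin{theorem}\label{thm:lower}
Consider a locally recertified design whose pre-change operators are incrementally bounded. Let $T\ge1$, and let $\be$ be a deterministic or random residual supported at $s$, with $\Ex\|\be\|_T^2<\infty$. Then, for some socket $j$, the post-change response satisfies
\begin{equation}\label{eq:lower}
\big(\Ex\|\bu^{[o]}\|_T^2\big)^{1/2}\le\frac{4\nu\gR T}{\Lambda}\,\big(\Ex\|\be\|_T^2\big)^{1/2},
\end{equation}
where $\nu=1$ if the design is neighbor-based and $\nu=d_{\max}$ otherwise.
\end{theorem}

Appendix~\ref{app:lower} contains the proof. The energy that the pre-change controller sends over each link defines a conductance, and the certificate limits the sum of these conductances. As in the hybrid argument~\cite{bbbv}, we compare the trajectories with and without the event. The comparison is localized by a cutoff derived from the electrical potential between $s$ and $\cA_j$, so its error is an effective conductance. Nonlinear operators add a further error, which we control by a Caccioppoli-type estimate for the energy dissipated near $\cA_j$.

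The bound is inherited by any policy that multiplies $u^{[o]}$ by a direction term of modulus at most one, such as the policy in~\cite[Section~5.2]{source}. It also constrains smooth operators that are not incrementally bounded. Indeed, if the local state-space maps are $C^1$ and vanish at the origin, their linearizations satisfy \eqref{eq:gain}, so \eqref{eq:lower} applies to the small-signal response.

\subsection{A matching design}
\begin{theorem}\label{thm:upper}
Let $\tau>0$, $a=\tau/(\tau+1)$ and $\gR\ge3+4\Lambda/\tau$, and let $e^{[s]}$ and $u^{[o]}$ be scalar. There is a neighbor-based locally recertified design with finite-dimensional linear time-invariant operators such that, for every socket, the transfer function from $e^{[s]}$ to $u^{[o]}$ is
\begin{equation}\label{eq:H}
\zeta^{2D+3}\Big(\frac{1-a}{1-a\zeta}\Big)^3 .
\end{equation}
Each link carries at most three scalar messages per step in each direction.
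\end{theorem}

Appendix~\ref{app:upper} gives the construction. Before the event, the controller is a lightly damped resonator whose link admittances nearly solve \eqref{eq:Lambda}. Its update matrix is a scattering form of the walk in~\cite{szegedy,belovs}, or equivalently a wave digital network~\cite{fettweis}. After the event, the subsystems in $\cA_j$ connect a matched load, and the new subsystem equalizes the extracted signal.

\begin{corollary}[Optimal tracking error]\label{cor:main}
Let $\gR\ge4$ and $T\ge\max\{D,\Lambda\}$, and suppose that some socket is at distance $D$ from $s$. Let $E^\star$ be the infimum of $\max_jE_j$ over neighbor-based locally recertified designs with incrementally bounded operators. Then
\[
\max\Big\{D,\ \frac{\Lambda}{32\gR}\Big\}\le E^\star\le2D+3+\frac{48\Lambda}{\gR}.
\]
If arbitrary certificates \eqref{eq:cert} are allowed, the same holds with $32d_{\max}$ in place of $32$.
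\end{corollary}

\begin{proof}
The bound $E^\star\ge D$ was noted after \eqref{eq:E}. Let $n=\lfloor\Lambda/(8\nu\gR)\rfloor\le T$. If $n=0$, the other lower bound is less than $D$. Otherwise, Theorem~\ref{thm:lower} with horizon $n$ gives a socket with $\|\bu^{[o]}\|_n\le\frac12\sqrt{n+1}$. There, $E_j\ge(n+1)/4\ge\Lambda/(32\nu\gR)$.

For the upper bound, apply Theorem~\ref{thm:upper} with $\tau=16\Lambda/\gR$. The impulse response of \eqref{eq:H} is a probability distribution with mean $2D+3+3\tau$. The step response therefore lies in $[0,1]$, and $E_j\le\sum_{t=0}^T(1-u_t^{[o]})\le2D+3+3\tau$.
\end{proof}

Thus, within this class and for this task, nonlinearity and wider messages can improve on the linear design only by a constant factor.

\medskip
\noindent\emph{Illustrative example.}
Let $s$ be the center of a star whose $m$ leaves are sockets, with $\cA_j=\{j\}$, and fix $\gR=4$. Then $D=1$ and $\Lambda=\sqrt m$. Splitting the residual among the leaves is fast, but it delivers an amplitude of at most $4/\sqrt m$. Passing it through the leaves one after another delivers full amplitude after order $m$ steps. By Corollary~\ref{cor:main}, the best tracking error has order $\sqrt m$.

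\section{Faster designs and the reverse direction}\label{sec:escape}
The delay in Corollary~\ref{cor:main} is not caused by the communication graph or the gain bound alone. The results of this section, proved in Appendix~\ref{app:escape}, identify its origin.

\subsection{Relaxing one hypothesis}
\begin{proposition}\label{prop:escape}
Let $\cA_j=\{j\}$ for all $j$, and let $e^{[s]}$ and $u^{[o]}$ be scalar.
\begin{enumerate}
\item[(i)] There are linear interconnections certified with $\gR=1$ such that $u_t^{[o]}=e^{[s]}_{t-d_j-2}$. They satisfy Definition~\ref{def:design}, except that the multipliers change along a shortest path from $s$ to $j$.
\item[(ii)] For $\gR\ge2$ there is a neighbor-based locally recertified design, with discontinuous operators, such that $u_t^{[o]}=e^{[s]}_{t-2D-d_j-2}$.
\end{enumerate}
\end{proposition}

The tracking errors are at most $D+2$ and $3D+2$, respectively. In part~(i) no surviving controller changes at all, so the loss comes from freezing the certificate. In part~(ii) a weak echo switches the route of a strong signal. This is compatible with a plain gain bound but not with an incremental one.

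\subsection{From a new sensor to a fixed actuator}
Suppose now that the disturbance is measured at $o$ and that $s$ must respond.

\begin{proposition}\label{prop:reverse}
Let $\cA_j=\{j\}$ for all $j$, let $\be$ be deterministic and supported at $o$, and let $e^{[o]}$ and $u^{[s]}$ be scalar.
\begin{enumerate}
\item[(i)] Consider a locally recertified design with linear time-invariant operators, positive multipliers and block diagonal $M_{uz}$. For each $T\ge1$, some socket has $\|\bu^{[s]}\|_T\le4d_{\max}\gR T\|\be\|_T/\Lambda$.
\item[(ii)] For $\gR\ge2$ there is a neighbor-based locally recertified design, with piecewise-linear incrementally bounded operators, such that $u_t^{[s]}=e^{[o]}_{t-d_j-2}$.
\end{enumerate}
\end{proposition}

Incrementally bounded nonlinearities can therefore remove the delay in collecting a signal from an unknown location. By Theorem~\ref{thm:lower}, they cannot remove the delay in delivering one.

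\section{Examples}\label{sec:examples}
The following estimates are proved in Appendix~\ref{app:Lambda}.

\begin{proposition}\label{prop:Lambda}
\begin{enumerate}
\item[(i)] If $\cA_j=\{j\}$ for all $j$, then $|\cS|/2\le\Lambda^2\le(N-1)D$.
\item[(ii)] Let $\cG$ be a tree rooted at $s$ whose sockets are the leaves, with $\cA_j=\{j\}$. Then $\Lambda=\lambda_s$, where $\lambda_i=0$ at the leaves and $\lambda_i^2=\sum_{k\text{ child of }i}(1+\lambda_k)^2$ elsewhere.
\item[(iii)] Let $\cG$ be the complete binary tree of depth $D$ rooted at $s$, whose sockets are the leaves. If $\cA_j$ is the ball of radius $r<D$ around $j$, then $\Lambda=(2+\sqrt2)(2^{(D-r)/2}-1)$.
\item[(iv)] Fix $\epsilon\in(0,1)$. Let $\cG$ be the $n\times n$ torus, let $0\le r\le n^{1-\epsilon}$ and $\cS=\{j:d_j>r\}$, and let $\cA_j$ be the ball of radius $r$ around $j$. Then $\Lambda=\Theta(\sqrt{N\log N})$ as $n\to\infty$, with constants depending on $\epsilon$.
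\end{enumerate}
\end{proposition}

The recursion in part~(ii) has the form known from search with variable query times~\cite{ambainis}. Part~(i) shows that no topology avoids the obstruction: if only the socket may be updated, $m$ sockets force $\Lambda\ge\sqrt{m/2}$.

\subsection{Radial networks}
On the binary tree, Corollary~\ref{cor:main} gives
\[
E^\star=\Theta\Big(\log N+\frac{\sqrt{N/2^r}}{\gR}\Big).
\]
Since $d_{\max}\le3$, the order is the same for arbitrary certificates. For fixed $\gR$ and the update rule of~\cite{source}, the error is $\Theta(\sqrt N)$, against $O(\log N)$ in Proposition~\ref{prop:escape}. For the plant \eqref{eq:plant}, the corresponding costs are $\Theta(\sqrt N)$ and, with Proposition~\ref{prop:escape}(i), at most $2$.

Enlarging the update radius to $(1-\epsilon)D$, for fixed $\epsilon\in(0,1)$, still leaves an error of order $N^{\epsilon/2}$. Restoring an error of order $\log N$ with $r=0$ requires $\gR=\Omega(\sqrt N/\log N)$. The model mismatch certified by~\cite[Proposition~1]{source} is proportional to $1/\gR$, so it shrinks accordingly.

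\subsection{Meshed networks}
On the torus, signals cross the network in $\Theta(\sqrt N)$ steps. For fixed $\gR\ge4$, the optimal error is nevertheless $\Theta(\sqrt{N\log N})$. Counting sockets, as in the standard hybrid argument, does not detect the logarithm. The order is unchanged even if each event may redesign a ball containing $N^{0.99}$ subsystems.

\section{Conclusions}\label{sec:concl}
For strictly causal, incrementally bounded operators starting at rest, local recertification imposes a trade-off between the gain budget and the response time of a new actuator. The plug-in radius describes this trade-off on every graph, and a linear neighbor-based design attains it up to constants. On graphs of bounded degree, no other way of satisfying \eqref{eq:cert} with local updates improves the order. Changing multipliers along a path, or giving up the incremental bound, does remove the loss.

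The constants have not been optimized, and the bounds are informative only for large networks. They do not restrict the six-unit microgrid of~\cite{source}. Algebraic loops solved within a sample and the exact trade-off for many simultaneous plug-ins are not covered.

\appendix

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
By causality we may assume that $e_t=0$ for $t>T$. Put $\beta=T/(T+1)$ and
\[
|\mathbf a|_\Pi^2:=\Ex\sum_{t\ge0}\beta^t\|a_t\|_\Pi^2,\qquad |\mathbf a|:=|\mathbf a|_I .
\]
Unmarked symbols refer to the pre-change interconnection, and a superscript $+$ refers to the one for socket $j$. Both are driven by $\be$. We write $M=M_{vz}$ and extend pre-change signals and matrices by zero to $o$.

Summing \eqref{eq:gain} and \eqref{eq:cert} gives $\|z_t\|_{\Pi_z}\le\gR\|\be\|_T$ for all $t$, in either configuration. Hence the weighted norms below are finite, with terms of weight zero read as zero. Multiplying \eqref{eq:gain} by $\alpha^{[i]}(1-\beta)\beta^{n+1}$ and summing over $n\ge-1$ gives
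\begin{equation}\label{eq:disc}
\alpha^{[i]}|\bz^{[i]}|^2\le\beta c^{[i]}|\bv^{[i]}|^2 .
\end{equation}
The same holds after the change, and for differences of trajectories of an incrementally bounded operator. With \eqref{eq:cert} we get $|\bz|_{\Pi_z}^2\le\beta(|\bz|_{\Pi_z}^2+\gR^2|\be|^2)$. Since $\beta/(1-\beta)=T$,
\begin{equation}\label{eq:budget}
|\bz|_{\Pi_z}^2\le T\gR^2|\be|^2 .
\end{equation}
We also use Young's inequality in the form
\begin{equation}\label{eq:young}
\beta|\mathbf a+\mathbf b|_\Pi^2\le|\mathbf a|_\Pi^2+T|\mathbf b|_\Pi^2 .
\end{equation}

A \emph{cutoff for $j$} is a function $\phi:\cV\cup\{o\}\to[0,1]$ with $\phi_s=0$ and $\phi=1$ on $\cA_j\cup\{o\}$. It acts on a signal by multiplying block $i$ by $\phi_i$. Let $\bd(\phi):=\phi M\bz-M\phi\bz$, so that
\[
\bd(\phi)^{[i]}=\sum_k(\phi_i-\phi_k)M^{[ik]}\bz^{[k]} .
\]
Only blocks with $i$ or $k$ outside $\cA_j$ contribute, and these blocks are common to $M$ and $M^+$.

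\medskip
\noindent\emph{Step 1: conductances.}
We find $g\ge0$, independent of $j$, such that every cutoff for $j$ satisfies
\begin{equation}\label{eq:comm}
|\bd(\phi)|_{\Pi_v}^2\le\cD_g(\phi),\qquad |\bd(\phi)|_{\Pi_v^+}^2\le\cD_g(\phi),\qquad
\sum_{\{i,k\}\in\cE}g_{ik}\le\nu^2|\bz|_{\Pi_z}^2 .
\end{equation}

For a neighbor-based design, let $g_{ik}$ be the sum of $|m_{ab}|\,|\bz_b|^2$ over all entries of $M^{[ik]}$ and $M^{[ki]}$. Consider a row $a$ of subsystem $i$, and let $k(b)$ be the subsystem that owns column $b$. By Cauchy--Schwarz,
\[
|\bd(\phi)_a|^2\le\Big(\sum_{b:\,\phi_{k(b)}\ne\phi_i}|m_{ab}|\Big)\sum_b|m_{ab}|(\phi_i-\phi_{k(b)})^2|\bz_b|^2 .
\]
The first factor involves only common entries, so \eqref{eq:dd} bounds it by both $1/c^{[i]}$ and $1/c^{+[i]}$. Summing over the rows gives the first two inequalities in \eqref{eq:comm}. The column condition in \eqref{eq:dd} gives the third.

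For a general design, let $g_{ik}=d_{\max}(\alpha^{[i]}|\bz^{[i]}|^2+\alpha^{[k]}|\bz^{[k]}|^2)$, which satisfies the third inequality. Applying \eqref{eq:cert} with $e=0$ to a vector supported at $k$ shows that
\[
c^{[i]}|M^{[ik]}\bz^{[k]}|^2\le\alpha^{[k]}|\bz^{[k]}|^2 .
\]
For a contributing block this remains true with $c^{+[i]}$ on the left. Indeed, if $i\notin\cA_j$ then $c^{+[i]}=c^{[i]}$. If $k\notin\cA_j$, we use the post-change certificate and $\alpha^{+[k]}=\alpha^{[k]}$. Each $\bd(\phi)^{[i]}$ has at most $d_{\max}$ nonzero terms, so Cauchy--Schwarz completes \eqref{eq:comm}.

\medskip
\noindent\emph{Step 2: dissipation near the update region.}
Let $\ell_i:=\beta c^{[i]}|\bv^{[i]}|^2-\alpha^{[i]}|\bz^{[i]}|^2$, which is nonnegative by \eqref{eq:disc}. Let $\varphi$ be a cutoff for $j$. Since $M_{ve}\be$ is supported at $s$, we have $\varphi\bv=M\varphi\bz+\bd(\varphi)$. By \eqref{eq:young}, \eqref{eq:cert} and \eqref{eq:comm},
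\begin{equation}\label{eq:cacc}
\sum_{i\in\cV}\varphi_i^2\ell_i=\beta|\varphi\bv|_{\Pi_v}^2-|\varphi\bz|_{\Pi_z}^2
\le|M\varphi\bz|_{\Pi_v}^2-|\varphi\bz|_{\Pi_z}^2+T\cD_g(\varphi)\le T\cD_g(\varphi).
\end{equation}

\medskip
\noindent\emph{Step 3: comparison of the trajectories.}
For a cutoff $\phi$, define
\[
\tilde\bv:=\bv^+-(1-\phi)\bv,\qquad\tilde\bz:=\bz^+-(1-\phi)\bz .
\]
The residual terms cancel because $\phi_s=0$. Also $M^+(1-\phi)=M(1-\phi)$, because the columns outside $\cA_j\cup\{o\}$ are unchanged. Therefore
\begin{equation}\label{eq:tilde}
\tilde\bv=M^+\tilde\bz+\bd(\phi).
\end{equation}

For $i\in\cV\setminus\cA_j$, apply the identity
\[
|\mathbf a-(1-\phi_i)\mathbf b|^2=\phi_i|\mathbf a|^2+(1-\phi_i)|\mathbf a-\mathbf b|^2-\phi_i(1-\phi_i)|\mathbf b|^2
\]
to $(\bz^{+[i]},\bz^{[i]})$ and to $(\bv^{+[i]},\bv^{[i]})$. Bound the first term on the right by \eqref{eq:disc} and the second by its incremental version. This yields
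\[
\alpha^{[i]}|\tilde\bz^{[i]}|^2\le\beta c^{[i]}|\tilde\bv^{[i]}|^2+\phi_i(1-\phi_i)\ell_i .
\]
On $\cA_j\cup\{o\}$ we have $(\tilde\bv,\tilde\bz)=(\bv^+,\bz^+)$, so the post-change version of \eqref{eq:disc} applies directly. Elsewhere the multipliers and gains are unchanged. Summing over all subsystems and using \eqref{eq:tilde}, \eqref{eq:young} and \eqref{eq:comm},
\[
|\tilde\bz|_{\Pi_z^+}^2\le\beta|\tilde\bv|_{\Pi_v^+}^2+\sum_{i\in\cV}\phi_i\ell_i
\le|M^+\tilde\bz|_{\Pi_v^+}^2+T\cD_g(\phi)+\sum_{i\in\cV}\phi_i\ell_i .
\]
Block row $o$ of $M_{uz}^+$ involves only $j$ and $o$, so $(M_{uz}^+\tilde\bz)^{[o]}=\bu^{[o]}$, the post-change response. The post-change certificate with $e=0$ gives $|M^+\tilde\bz|_{\Pi_v^+}^2\le|\tilde\bz|_{\Pi_z^+}^2-|\bu^{[o]}|^2$. Consequently,
\begin{equation}\label{eq:key}
|\bu^{[o]}|^2\le T\cD_g(\phi)+\sum_{i\in\cV}\phi_i\ell_i .
\end{equation}

\medskip
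\noindent\emph{Step 4: choice of cutoff and socket.}
Let $\varphi$ be a cutoff attaining $C_g(\cA_j)$, and take $\phi=\varphi^2$. Then $\cD_g(\phi)\le4\cD_g(\varphi)$, so \eqref{eq:cacc} and \eqref{eq:key} give $|\bu^{[o]}|^2\le5TC_g(\cA_j)$ for every socket.

Since $g$ does not depend on $j$ and $C_g$ is homogeneous in $g$, \eqref{eq:Lambda} provides a socket with $C_g(\cA_j)\le\Lambda^{-2}\sum g_{ik}$. For this socket, \eqref{eq:comm} and \eqref{eq:budget} give
\[
|\bu^{[o]}|^2\le5\nu^2\gR^2T^2\Lambda^{-2}|\be|^2 .
\]
Finally, $|\be|^2\le\Ex\|\be\|_T^2$ and $\Ex\|\bu^{[o]}\|_T^2\le\beta^{-T}|\bu^{[o]}|^2\le3|\bu^{[o]}|^2$. As $15<16$, this proves \eqref{eq:lower}.
\hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
A \emph{wire network} has scalar wires, each leading from one subsystem to itself or to a neighbor. Each local operator maps its residual and its incoming wires to its outgoing wires. At most one subsystem, the \emph{actuator}, has no outgoing wires and produces a scalar output $\mathbf y$ instead.

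\begin{lemma}\label{lem:wire}
Suppose that all operators of a wire network are strictly causal and satisfy \eqref{eq:gain} with gain $\varrho\in(0,1)$. Then $\be\mapsto\gR\mathbf y$ has a realization satisfying \eqref{eq:nb}, whose operators are scalar multiples of the given ones. Wire networks of this kind that differ from a pre-change one only inside $\cA_j\cup\{o\}$ yield a locally recertified design.
\end{lemma}

\begin{proof}
Give $M_{vz}$ the entry $\gR^{-2}$ for each wire. Let $M_{ve}$ copy each residual into separate local channels, and let $M_{uz}$ have the single entry $1$ at the output of the actuator. Multiply the operator of the actuator by $\gR$ and all the others by $\gR^2$. The local inputs are then those of the wire network, and the control is $\gR\mathbf y$.

We have $\rho_{v,1}^{[i]}=0$ and $\rho_{v,0}^{[i]}\le\gR^{-2}$, so $c^{[i]}=\varrho\gR^2$ is allowed by \eqref{eq:nb}. The sum $\bar h_i+\rho_z^{[i]}$ equals $1$ at the actuator and is at most $\gR^{-2}$ elsewhere. Take $\eta^{[i]}=0$ and $\varepsilon=(\varrho^{-1}-1)\min\{1,\gR^{-2}\}$. Then $\gamma^{[i]}\ge\varrho\gR$ at the actuator and $\gamma^{[i]}\ge\varrho\gR^2$ elsewhere, so the scaled operators satisfy \eqref{eq:gain}. These parameters do not change at a subsystem whose wires do not change.
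\end{proof}

We first construct, for any $a\in(0,1)$, wire networks whose local gains are at most one. The strict inequality is recovered in Step~5.

\medskip
\noindent\emph{Step 1: the pre-change network.}
Let $g$ be the average of a maximizer of \eqref{eq:Lambda} and the uniform conductances of total $1$. Then $g>0$, $\sum g_{ik}=1$, and $C_g(\cA_j)\ge1/(2\Lambda^2)$ for all $j$.

The \emph{arcs} are the ordered pairs $(i,k)$ with $\{i,k\}\in\cE$, together with a loop $(s,s)$. Put $p_{ik}=g_{ik}/4$ and $p_{ss}=1/2$, and let $\pi_i=\sum_kp_{ik}$ and $\mu_i=\sqrt{\pi_i}$. Then $\|\mu\|=1$ and $\pi_s\ge1/2$. Let $B$ be the isometry from $\mathbb R^{\cV}$ to the arc space with entries $B_{(i,k),i}=\sqrt{p_{ik}/\pi_i}$, and let $S$ be the permutation that reverses arcs. Define
\[
U:=S(2BB^\top-I),\qquad P:=B^\top SB .
\]
The matrix $U$ is orthogonal, $P_{ik}=p_{ik}/(\mu_i\mu_k)$, and $UB\mu=SB\mu=B\mu$.

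A first set of wires follows a shortest-path tree from $s$. Each subsystem splits the signal it receives isometrically between itself and its children, with energies proportional to $\pi_i$ and to the $\pi$-masses of the children's subtrees. It delays its own share by $D-d_i$ steps. Thus $i$ holds $\mu_if_t$ at time $t$, where $f_t:=e^{[s]}_{t-D}$.

A second set of wires carries a vector $\psi_t$, whose coordinate $(i,k)$ is received by $i$ from $k$. It evolves by
\begin{equation}\label{eq:walk}
\psi_{t+1}=S\big[a(2BB^\top-I)\psi_t+\sqrt{1-a^2}\,B\mu f_t\big]=aU\psi_t+\sqrt{1-a^2}\,B\mu f_t .
\end{equation}
The bracket is computed separately at each subsystem, and $S$ is the exchange of messages. Each local operator is composed of isometries, delays and the contraction $[\,aI\ \ \sqrt{1-a^2}\,I\,]$. It is therefore strictly causal with gain at most one.

\medskip
\noindent\emph{Step 2: the matched load.}
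Fix $j$ and write $\cA=\cA_j$. For $|x|<1$, let $K(x):=(1+x^2)I-2xP$. Since $(U+U^\top)B=2BP$, we have $(I-xU)(I-xU^\top)B=BK(x)$, and in particular $K(x)$ is invertible. Together with $B^\top UB=B^\top U^\top B=P$, this gives
\begin{equation}\label{eq:F}
F(x):=B_\cA^\top(I+xU)(I-xU)^{-1}B_\cA=(1-x^2)\big(K(x)^{-1}\big)_{\cA\cA},
\end{equation}
where $B_\cA$ consists of the columns indexed by $\cA$. As $U$ is orthogonal, $F(x)+F(x)^*\succeq0$.

Write $\mu\varphi$ for the entrywise product. Among potentials equal to $1$ on $\cA$, let $\varphi$ minimize
\[
(\mu\varphi)^\top K(a)(\mu\varphi)=(1-a)^2\sum_i\pi_i\varphi_i^2+\frac a2\,\cD_g(\varphi),
\]
and denote the minimum by $(1-a)^2\sigma_j^2$. Clipping to $[0,1]$ does not increase this strictly convex function, so $0\le\varphi\le1$. Since $\cD_g(\varphi)\ge(1-\varphi_s)^2C_g(\cA)$,
\begin{equation}\label{eq:sigma}
\sigma_j^2\ge\frac{\varphi_s^2}2+\frac{a(1-\varphi_s)^2}{4(1-a)^2\Lambda^2}\ge\Big(2+\frac{4(1-a)^2\Lambda^2}a\Big)^{-1}=:\sigma_\star(a)^2 .
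\end{equation}

By optimality, $K(a)(\mu\varphi)$ vanishes outside $\cA$. At $i\in\cA$ it equals $(1-a^2)Y_i\mu_i$, where
\[
Y_i:=\frac1{1-a^2}\Big[(1-a)^2+2a\sum_k\frac{p_{ik}}{\pi_i}(1-\varphi_k)\Big]>0 .
\]
Let $Y=\operatorname{diag}(Y_i)_{i\in\cA}$. Then $F(a)Y\mu_\cA=\mu_\cA$ by \eqref{eq:F}, and $(1-a^2)\mu_\cA^\top Y\mu_\cA=(1-a)^2\sigma_j^2$. Define $\hat F:=Y^{1/2}FY^{1/2}$, and let $\xi$ be the unit vector along $Y^{1/2}\mu_\cA$. We obtain
\begin{equation}\label{eq:match}
\hat F(a)\xi=\xi,\qquad\sqrt{1-a^2}\,Y^{1/2}\mu_\cA=(1-a)\sigma_j\xi .
\end{equation}

\medskip
\noindent\emph{Step 3: the post-change network.}
The subsystems of $\cA$ extract
\[
q_t:=2Y^{1/2}(I+Y)^{-1}B_\cA^\top\psi_t
\]
and use $\psi_t-B_\cA Y^{1/2}q_t$ in place of $\psi_t$ on the right of \eqref{eq:walk}. At subsystem $i$, the component of $\psi_t$ along column $i$ of $B$ is thereby split with coefficients $(1-Y_i)/(1+Y_i)$ and $2\sqrt{Y_i}/(1+Y_i)$. Their squares sum to one, so this is a local isometry.

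Passing to transfer functions, and using $UB\mu=B\mu$ and \eqref{eq:F}, we find
\[
\tfrac12(Y^{-1/2}+Y^{1/2})q=B_\cA^\top\psi
=-\tfrac12\big(F(a\zeta)-I\big)Y^{1/2}q+\frac{\zeta\sqrt{1-a^2}}{1-a\zeta}\,\mu_\cA f .
\]
Solving for $q$ and using \eqref{eq:match} gives
\begin{equation}\label{eq:tap}
\xi^\top q=\sigma_j\,\frac{\zeta(1-a)}{1-a\zeta}\,\big(1-h(a\zeta)\big)f,\qquad
h:=\xi^\top(\hat F-I)(\hat F+I)^{-1}\xi .
\end{equation}

A third set of wires follows a spanning tree of $\cA$ rooted at $j$, of depth at most $D$. A subsystem at depth $d$ in this tree delays its entry of $q$ by $D-d$ steps. It sends to its parent the sum $\sum\xi_kq_k$ over its subtree, divided by $(\sum\xi_k^2)^{1/2}$. This is a combination of its own entry and its children's messages whose coefficient vector has norm one, so the local gains remain at most one. The socket sends the result to $o$, which receives $\zeta^{D+1}\xi^\top q$.

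\medskip
\noindent\emph{Step 4: equalization.}
The rational function $h$ satisfies $|h|\le1$ on the open unit disc, because $\hat F+\hat F^*\succeq0$. Moreover $h(a)=0$ by \eqref{eq:match}. For $|\zeta|\le1$, the Schwarz--Pick lemma gives $|h(a\zeta)|\le\omega:=|a\zeta-a|/|1-a^2\zeta|$. Hence
\[
|1-h(a\zeta)|\ge\frac{1-\omega^2}2\ge\frac{(1-a^2)^2}{2|1-a^2\zeta|^2}\ge\frac{(1-a)^2}{2|1-a\zeta|^2},
\]
where the last step uses $|1-a^2\zeta|\le(1-a)+a|1-a\zeta|\le(1+a)|1-a\zeta|$. The strictly causal filter
\[
\frac{\zeta(1-a)^2}{2(1-a\zeta)^2\,(1-h(a\zeta))}
\]
is thus stable with gain at most one. We assign it to the actuator $o$. By \eqref{eq:tap}, the transfer function from $e^{[s]}$ to $y$ is
\begin{equation}\label{eq:unit}
\frac{\sigma_j}2\,\zeta^{2D+3}\Big(\frac{1-a}{1-a\zeta}\Big)^3 .
\end{equation}

\medskip
\noindent\emph{Step 5: strict gains and scaling.}
For $a=\tau/(\tau+1)$ we have $(1-a)^2/a<\tau^{-2}$. By \eqref{eq:sigma},
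\[
2/\sigma_\star(a)<2\sqrt2+4\Lambda/\tau<\gR .
\]
Take $\varrho\in(a,1)$, carry out Steps~1--4 with $a/\varrho$ in place of $a$, and substitute $\varrho\zeta$ for $\zeta$ in every local transfer matrix. These matrices vanish at $\zeta=0$, so by the Schwarz lemma their gains are now at most $\varrho$.

By \eqref{eq:unit}, the overall transfer function becomes \eqref{eq:H} multiplied by a constant that is at least
\[
\frac{\sigma_\star(a/\varrho)}2\,\varrho^{2D+3}\Big(\frac{1-a/\varrho}{1-a}\Big)^3 .
\]
This exceeds $1/\gR$ for $\varrho$ close to $1$, independently of $j$. Scale down the operator of $o$ until the constant equals $1/\gR$, and apply Lemma~\ref{lem:wire}. Each of the three sets of wires uses a link at most once in each direction.
\hfill$\blacksquare$

\section{Proofs of Propositions~\ref{prop:escape} and~\ref{prop:reverse}}\label{app:escape}
All constructions use a shortest-path tree rooted at $s$.

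\medskip
\noindent\emph{Proposition~\ref{prop:escape}(i).}
Each subsystem receives its own residual and the scalar output of its parent. It outputs the latter one step later, except that $s$ outputs its residual one step later. All local gains equal one. Before the event $M_{uz}=0$, and \eqref{eq:cert} holds with all multipliers zero.

After the event, $o$ is a child of $j$ and $u^{[o]}=z^{[o]}$. Set $\alpha^{[i]}=1$ on the path from $s$ to $o$ and zero elsewhere. The output of each subsystem on this path appears exactly once on each side of \eqref{eq:cert}, which therefore holds with $\gR=1$. The path contains $d_j+2$ unit delays.

\medskip
\noindent\emph{Proposition~\ref{prop:escape}(ii).}
Each tree edge carries a \emph{probe} wire and a \emph{main} wire away from $s$, and an \emph{echo} wire towards $s$. With one step of delay, each subsystem does the following:
\begin{itemize}
\item it splits its probe equally and isometrically among its children;
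\item it sends to its parent the sum of its children's echoes, divided by the square root of their number, or zero if it is a leaf;
\item it forwards its main signal to the first child from which it has received a nonzero echo, breaking ties in a fixed order, and discards the signal if there is none.
\end{itemize}
The source uses $e^{[s]}/\sqrt2$ as its probe, and the same signal delayed by $2D$ steps as its main signal. After the event, $j$ instead returns its probe as its echo and forwards its main signal to $o$, which outputs it. All these operators satisfy \eqref{eq:gain} with gain one, whatever routes they select.

Let $t_0$ be the first time at which $e^{[s]}$ is nonzero. Only subsystems on the path to $j$ receive nonzero echoes, and all of them have done so by time $t_0+2d_j\le t_0+2D$. The entire main signal therefore reaches $o$, with total delay $2D+d_j+2$.

Multiply the outputs of every operator by $\varrho<1$, chosen so that $\varrho^{D+2}\gR\ge\sqrt2$. This does not affect the routes. Scale down the operator of $o$ so that the overall factor is $1/\gR$, and apply Lemma~\ref{lem:wire}.

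\medskip
\noindent\emph{Proposition~\ref{prop:reverse}(i).}
For positive multipliers, \eqref{eq:cert} says that
\[
\begin{bmatrix}\Pi_v^{1/2}M_{vz}\Pi_z^{-1/2}&\gR^{-1}\Pi_v^{1/2}M_{ve}\\ M_{uz}\Pi_z^{-1/2}&0\end{bmatrix}
\]
is a contraction. Transpose all local transfer matrices, which preserves their gains, and replace $(M_{vz},M_{ve},M_{uz})$ by $(M_{vz}^\top,M_{uz}^\top,M_{ve}^\top)$. With the multipliers $\gR^2/c^{[i]}$, the corresponding matrix of the new interconnection is the transpose of the one above.

Doing this in every configuration gives a locally recertified design. Its transfer function from $s$ to $o$ equals the original one from $o$ to $s$, so Theorem~\ref{thm:lower} applies with $\nu=d_{\max}$.

\medskip
\noindent\emph{Proposition~\ref{prop:reverse}(ii).}
Each tree edge carries two wires towards $s$. The new subsystem sends the positive and negative parts of $e^{[o]}$. Every other subsystem forms the entrywise maximum of zero and its children's messages, and sends it to its parent. The source instead outputs the difference of the two entries of this maximum, divided by $\sqrt2$.

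Each of these maps is piecewise linear, $1$-Lipschitz and zero at zero, and each is applied with one step of delay. Only the operator of $j$ changes at the event, and $y_t=e^{[o]}_{t-d_j-2}/\sqrt2$. The maps are positively homogeneous, so the scaling used for Proposition~\ref{prop:escape}(ii) and Lemma~\ref{lem:wire}, with $s$ as actuator, finish the proof.
\hfill$\blacksquare$

\section{Proof of Proposition~\ref{prop:Lambda}}\label{app:Lambda}
\emph{(i)} The indicator of $j$ shows that $C_g(\{j\})\le\sum_kg_{jk}$. These bounds sum to at most $2$ over $\cS$, which gives the lower bound. Conductances $1/(N-1)$ on a shortest-path tree give every socket a resistance of at most $(N-1)D$.

\medskip
\noindent\emph{(ii)} We claim that the least total conductance below $i$ that gives resistance at most $x$ from $i$ to all its leaves is $\lambda_i^2/x$. This is clear at a leaf. By induction, the branch through a child $k$ costs
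\[
\inf_{x_1+x_2=x}\Big(\frac1{x_1}+\frac{\lambda_k^2}{x_2}\Big)=\frac{(1+\lambda_k)^2}x ,
\]
and the costs of different branches add. At $i=s$, total conductance one corresponds to $x=\lambda_s^2$.

\medskip
\noindent\emph{(iii)} The ball around a leaf contains its ancestor at depth $D-r$ and lies in the subtree of that ancestor. Hence $\Lambda$ is the value given by part~(ii) for the tree of depth $D-r$. Iterating $\lambda\mapsto\sqrt2(1+\lambda)$ from zero gives the formula.

\medskip
\noindent\emph{(iv)} With unit conductances, the Laplacian eigenvalue at the frequency $k\in\mathbb Z^2\cap(-n/2,n/2]^2$ is at least $16\|k\|^2/n^2$. By Fourier expansion, every two-point resistance is at most
\[
\frac4N\sum_{k\ne0}\frac{n^2}{16\|k\|^2}=O(\log n).
\]
There are $2N$ edges, so $\Lambda^2=O(N\log N)$.

For the lower bound, let $n$ be large, $R=\lfloor n/4\rfloor$ and $L=\log\frac{R+1}{r+1}$, so that $L\ge\epsilon\log n-O(1)$. At least $N/2$ sockets have $d_j\ge R$. For each of them, let $\varphi^j_i$ be the number
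\[
\frac1L\log\frac{R+1}{\operatorname{dist}(i,j)+1}
\]
clipped to $[0,1]$. This potential is zero at $s$ and one on $\cA_j$.

Fix an edge. If its nearer endpoint is at distance $x$ from $j$, then $\varphi^j$ changes across the edge by at most $1/((x+1)L)$, and it does not change unless $r\le x<R$. For each $x$ there are at most $8(x+1)$ such sockets. For any conductances of total one, therefore,
\[
\sum_j\cD_g(\varphi^j)\le\frac8{L^2}\sum_{x=r}^{R-1}\frac1{x+1}\le\frac{8(1+L)}{L^2}.
\]
Some socket thus has $C_g(\cA_j)=O(1/(NL))$, which gives $\Lambda^2=\Omega(N\log N)$.
\hfill$\blacksquare$

\end{document}
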